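\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\G}{\mathcal G}

\title{Solving M\"uller games without attractors, with applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a M\"uller game two players move a token through a bipartite directed graph with $n$ vertices. Player~0 wins if the set of vertices visited infinitely often belongs to a given list $\Omega$. Liang, Khoussainov and Xiao proved that the winning regions can be computed in time $O(3^n n)$, and later in time $O(2^n n|E|)$, where $E$ is the edge set. We give a simpler, self-contained proof with a better bound. We follow McNaughton's induction, but in place of an attractor we delete a single vertex, possibly together with its predecessors. No attractors, traps or subarenas are needed, and determinacy is proved along the way. The algorithm performs $O(2^n n)$ operations on $n$-bit words. It takes time $O(2^n n^2)$ if each such operation costs $O(n)$. We apply it to McNaughton, coloured M\"uller, Rabin, Streett and KL games.
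\end{abstract}

\section{Introduction}

Infinite games on finite graphs are a standard model of a controller that interacts with a hostile environment \cite{gtw}. In the games most often used in verification, the outcome depends only on which vertices recur forever. M\"uller games allow an arbitrary condition of this kind. We work in the setting of Liang, Khoussainov and Xiao \cite{lkx23}.

\begin{definition}
An {\bf arena} $\mathcal A=(V_0,V_1,E)$ consists of a finite set $V$ of {\bf positions}, partitioned into $V_0$ and $V_1$, and a set of edges $E\subseteq (V_0\times V_1)\cup(V_1\times V_0)$ that gives each position a successor. Player $\sigma$ {\bf owns} the positions in $V_\sigma$. We write $\bar\sigma=1-\sigma$ and $n=|V|$.
\end{definition}

A token starts at some position, and at each step the owner of the current position moves it along an edge. The resulting infinite path $\rho$ is a {\bf play}, and $\mathsf{Inf}(\rho)$ is the set of positions that it visits infinitely often.

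\begin{definition}\label{D:games}
The {\bf regular games} on $\mathcal A$ are the following. For each, we state when Player~0 wins a play $\rho$ with $\mathsf{Inf}(\rho)=X$. All other plays are won by Player~1.
\begin{enumerate}
\item {\bf M\"uller game}, given by $\Omega\subseteq 2^V$: when $X\in\Omega$.
\item {\bf McNaughton game}, given by $W\subseteq V$ and $\Omega\subseteq 2^W$: when $X\cap W\in\Omega$.
\item {\bf Coloured M\"uller game}, given by a colouring $c$ of $V$ with colour set $C=c(V)$ and by $\Omega\subseteq 2^C$: when $c(X)\in\Omega$.
\item {\bf Rabin game}, given by $k$ pairs $(A_i,B_i)$ of subsets of $V$: when, for some $i$, the set $X$ meets $A_i$ and is disjoint from $B_i$.
\item {\bf Streett game}, given by the same data: when there is no such $i$.
\item {\bf KL game}, given by $k$ pairs $(u_i,S_i)\in V\times 2^V$: when $u_i\in X\subseteq S_i$ for some $i$.
\end{enumerate}
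\end{definition}

Games are {\bf explicitly given}: the input lists the positions, the edges, and the winning sets or pairs, without repetitions. A {\bf strategy} chooses a player's moves as a function of the path so far. A player {\bf wins from} $v$ if the player has a strategy that wins all plays from $v$ consistent with it. To {\bf decide}, or solve, a game is to compute for each player the set of positions from which that player wins.

\section{Background}

We first review the earlier algorithms and the ideas that we take from them. We then define the objects used in the proof.

\subsection{Known algorithms}\label{S:known}

The classical method is the recursion of McNaughton \cite{mcn}, developed further by Zielonka \cite{zie}. It passes to a smaller game by deleting an \emph{attractor}, the set of all positions from which one player can force a visit to a target. What remains is a \emph{trap} for that player. Horn \cite{horn} gave an algorithm that is polynomial in $n+|\Omega|$, and Liang, Khoussainov, Takisaka and Xiao \cite{lktx} corrected its proof and improved its running time. Their bound is quadratic in $|\Omega|$, which can be as large as $2^n$.

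The main theorem of \cite{lkx23} is that M\"uller games can be decided in time $O(3^n n)$. Its proof uses traps to characterise the subarenas on which Player~0 wins everywhere. It then enumerates all nested pairs of subsets, and finally extracts the winning regions from the subarenas found. The same authors later obtained the bound $O(2^n n|E|)$ by dynamic programming based on McNaughton's recursion \cite{lkx25}. This is the simplest earlier proof that we know, and the closest to ours.

Other related arguments treat one vertex at a time. Rabin's algorithm for Rabin games, as presented and memoised by Di Stasio and Vardi \cite{dv}, declares a vertex unsafe or makes it a target. Its subproblems record both kinds of vertices, and it calls a reachability solver. For parity games, Le Roux \cite{leroux}, building on Haddad \cite{haddad}, proved memoryless determinacy without attractors or traps.

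\subsection{Basic concepts}

Fix a M\"uller game $\G=(\mathcal A,\Omega)$. We play on every subset of $V$, with the usual convention that a player who cannot move loses \cite{gtw}.

\begin{definition}
For $X\subseteq V$, the game $\G(X)$ is played on the subgraph induced by $X$. A play is a path in this subgraph that is infinite or ends at a position with no successor in $X$. An infinite play has the same winner as in $\G$. A finite play is lost by the owner of its last position. Let $W_\sigma(X)\subseteq X$ be the set of positions from which Player $\sigma$ wins $\G(X)$. The game $\G(X)$ is {\bf determined} if $W_0(X)\cup W_1(X)=X$.
\end{definition}

We have $\G(V)=\G$. The sets $W_0(X)$ and $W_1(X)$ are disjoint, since two strategies can be played against each other. A play has the same winner as each of its nonempty suffixes.

The {\bf favourite} $f(X)$ of a set $X$ is $0$ if $X\in\Omega$ and $1$ otherwise, except that $f(\{v\})$ is always the opponent of the owner of $v$. As the arena has no loops, Player $f(\{v\})$ wins $\G(\{v\})$.

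The following sets take the place of attractors.

\begin{definition}
For a position $u$ and a player $\tau$, let
\[
N_\tau(u)=\{u\}\cup\{x\in V_\tau\mid (x,u)\in E\}.
\]
\end{definition}

\section{Our contribution}

We encode subsets of $V$ as $n$-bit words. A {\bf word operation} is a bitwise Boolean operation, shift, addition or comparison on such words, or an access to a table indexed by them. On a RAM with $O(n)$-bit words, a word operation takes constant time. With sets stored as bit arrays and tables as binary trees of depth $n$, as in \cite{lkx23}, it takes time $O(n)$. We call the latter the {\bf tree implementation}.

\begin{itemize}
\item We prove the main theorem of \cite{lkx23} from two short lemmas, using no outside result. The attractor proof \cite[Lemma 2.2]{lkx25} needs the fixed-point construction of attractors and their strategies. It also needs three facts about traps: the complement of an attractor is a trap, a winning region is a trap, and a trap within a trap for the same player is a trap. We replace all of this with one observation: Player $\tau$ cannot move into $N_\tau(u)$ from outside.

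\item The algorithm is simpler too. An attractor depends on the current subgame and has to be recomputed in it. The $2n$ sets $N_\tau(u)$ are fixed, so the edges are read only once. The algorithm fills one table and never searches the graph or tests whether a set is a subarena.

\item We decide M\"uller games with $O(2^n n)$ word operations (Theorem~\ref{T:main}). Even the tree implementation, with time $O(2^n n^2)$, is exponentially faster than $O(3^n n)$. It also improves $O(2^n n|E|)$ by the factor $|E|/n\ge 1$.
\end{itemize}

The two-case induction and the strategy of cycling through targets in Lemma~\ref{L:rec} are McNaughton's \cite{mcn}. Tabulating over subsets and translating other conditions into M\"uller conditions follow \cite{lkx23,lkx25}. What we add is that this induction works with the fixed sets $N_\tau(u)$ once dead ends are allowed.

The table compares the bounds. The last column counts word operations, and should be multiplied by $n$ for the tree implementation.

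\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|}
\hline
Games & Time in \cite{lkx23} & Time in \cite{lkx25} & This paper\\
\hline\hline
M\"uller & $O(3^n n)$ & $O(2^n n|E|)$ & $O(2^n n)$\\
McNaughton & $O(3^n n)$ & $O(2^n|W||E|)$ & $O(2^n n)$\\
Coloured M\"uller & $O(3^n n)$ & $O(2^n|C||E|)$ & $O(2^n n)$\\
Rabin, Streett & $O((3^n+k)n^2)$ & $O((2^n|E|+kn)n)$ & $O((2^n+k)n)$\\
\hline
\end{tabular}
\end{center}

\section{Deciding M\"uller games}\label{S:deciding}

Let $u,x\in X$. We say that Player $\tau$ can {\bf aim at $u$ from $x$} in $\G(X)$ if the player has a strategy under which every play from $x$ visits $u$ or is won by Player $\tau$. The first lemma describes the effect of deleting $N_\tau(u)$.

\begin{lemma}\label{L:delete}
Let $u\in X\subseteq V$, $\tau\in\{0,1\}$ and $Y=X\setminus N_\tau(u)$. If $\G(Y)$ is determined, then in $\G(X)$:
\begin{enumerate}
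\item[(a)] Player $\bar\tau$ wins from every position of $W_{\bar\tau}(Y)$;
\item[(b)] Player $\tau$ can aim at $u$ from every other position of $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Player $\tau$ has no move from $Y$ into $N_\tau(u)$. Indeed, such a move would end in $V_{\bar\tau}$, hence at $u$, and so it would start in $N_\tau(u)$. Thus at the positions of $Y$ Player $\tau$ has the same moves in $\G(X)$ as in $\G(Y)$. A winning strategy of Player $\bar\tau$ in $\G(Y)$ therefore produces the same plays in $\G(X)$, and wins them.

(b) By determinacy, every other position lies in $W_\tau(Y)$ or in $N_\tau(u)$. In $N_\tau(u)$, either the token is at $u$ or Player $\tau$ moves it there. From $W_\tau(Y)$, Player $\tau$ follows a winning strategy for $\G(Y)$ until the token enters $N_\tau(u)$, and then acts as just described. If the token never enters $N_\tau(u)$, the play is a play of $\G(Y)$ consistent with that strategy, so Player $\tau$ wins it.
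\end{proof}

Applying this lemma to each of the two players gives a recurrence for the winning regions.

\begin{lemma}\label{L:rec}
For every $X\subseteq V$ the game $\G(X)$ is determined. Moreover, let $\sigma=f(X)$ and
\[
D=\bigcup_{u\in X}W_{\bar\sigma}\bigl(X\setminus N_\sigma(u)\bigr).
\]
\begin{enumerate}
\item[(1)] If $D=\emptyset$, then $W_\sigma(X)=X$.
\item[(2)] If $v\in D$, then $W_\sigma(X)=W_\sigma\bigl(X\setminus N_{\bar\sigma}(v)\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $|X|$. If $|X|\le 1$, then $D=\emptyset$, and $W_\sigma(X)=X$ by the choice of $f$. Let $|X|\ge 2$. By the induction hypothesis, Lemma~\ref{L:delete} applies to every $u\in X$ and both players.

\emph{Case 1: $D=\emptyset$.} By Lemma~\ref{L:delete}(b), Player $\sigma$ can aim at every $u\in X$ from every position of $X$. The player aims at the elements of $X$ in a fixed cyclic order, turning to the next target whenever the current one is reached. If some target is never reached, then Player $\sigma$ wins the suffix that begins when this target is chosen, and hence the play. Otherwise the play is infinite, because consecutive targets differ, and its infinity set is $X$. Player $\sigma=f(X)$ wins this play too. So $W_\sigma(X)=X$, and $\G(X)$ is determined.

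\emph{Case 2: $v\in D$.} By Lemma~\ref{L:delete}(a) with $\tau=\sigma$, Player $\bar\sigma$ wins $\G(X)$ from $v$. Now apply Lemma~\ref{L:delete} with $\tau=\bar\sigma$ and $u=v$, so that $Y=X\setminus N_{\bar\sigma}(v)$. By (a), Player $\sigma$ wins $\G(X)$ from every position of $W_\sigma(Y)$. By (b), Player $\bar\sigma$ can aim at $v$ from every other position, and wins by switching to a winning strategy if $v$ is reached. So $W_\sigma(X)=W_\sigma(Y)$, and $\G(X)$ is determined.
\end{proof}

\section{Implementation}\label{S:impl}

We identify the subsets of $V$ with the numbers $0,\dots,2^n-1$ through their binary encodings. The algorithm in Figure~\ref{F:alg} evaluates the recurrence in this order.

\begin{figure}[H]
\centering
\begin{tabular}{l}
\textbf{Input}: A M\"uller game $\G=(\mathcal A,\Omega)$\\
\textbf{Output}: The winning regions of the two players\\[1mm]
tabulate $f$, $N_0$ and $N_1$;\\
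\textbf{for} $X=0$ \textbf{to} $2^n-1$ \textbf{do}\\
\qquad $\sigma\leftarrow f(X)$; \quad $D\leftarrow\bigcup_{u\in X}W_{\bar\sigma}[X\setminus N_\sigma(u)]$;\\
\qquad \textbf{if} $D=\emptyset$ \textbf{then} $W_\sigma[X]\leftarrow X$\\
\qquad \textbf{else} $W_\sigma[X]\leftarrow W_\sigma[X\setminus N_{\bar\sigma}(v)]$, where $v$ is the first element of $D$;\\
\qquad $W_{\bar\sigma}[X]\leftarrow X\setminus W_\sigma[X]$;\\
\textbf{return} $W_0[V]$ and $W_1[V]$
\end{tabular}
\caption{The algorithm for M\"uller games}\label{F:alg}
\end{figure}

\begin{theorem}\label{T:main}
An explicitly given M\"uller game with $n$ positions can be decided with $O(2^n n)$ word operations. In the tree implementation the running time is $O(2^n n^2)$, and in particular $O(3^n n)$.
\end{theorem}

\begin{proof}
The entries for $X$ are computed from entries for proper subsets of $X$. These have smaller numbers, so they are already filled. By induction and Lemma~\ref{L:rec}, $W_\tau[X]=W_\tau(X)$ for all $X$ and $\tau$. Hence the output is correct.

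Tabulating $N_0$ and $N_1$ takes $O(n^2)$ word operations. Tabulating $f$ takes $O(2^n+n|\Omega|)$, where $|\Omega|\le 2^n$. Each of the $2^n$ iterations takes $O(n)$. The total is $O(2^n n)$. The tree implementation costs a further factor $O(n)$, and $2^n n^2\le 3^n n$.
\end{proof}

As in \cite{lkx23}, one can interleave this algorithm with that of \cite{lktx} and stop when either finishes. Up to a constant factor, this achieves the smaller of the two running times.

\begin{remark}
Arenas are bipartite in \cite{lkx23,lkx25}, but Theorem~\ref{T:main} extends to arbitrary $E\subseteq V\times V$. If $v$ has a loop, let $\Omega$ decide $f(\{v\})$. In $\G(X)$, replace $N_\tau(u)$ by the set $N_\tau(X,u)$ of starting points of paths to $u$ whose positions, except possibly the last, lie in $X\cap V_\tau$. Paths of length zero count. For $u\in X$, Player $\tau$ cannot enter this set from the rest of $X$, and can bring the token to $u$ from anywhere in it. These are the only properties used in Lemma~\ref{L:delete}, so both lemmas still hold.

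The new sets are tabulated with $O(2^n n)$ word operations by Warshall's rule \cite{warshall}. We have $N_\tau(\emptyset,u)=\{u\}$. For $x\notin X$, a shortest path uses $x$ at most once. Hence $N_\tau(X\cup\{x\},u)$ equals $N_\tau(X,u)\cup N_\tau(X,x)$ if $x\in V_\tau$ and $x$ has a successor in $N_\tau(X,u)$, and it equals $N_\tau(X,u)$ otherwise.
\end{remark}

\section{Applications}

Each game of Definition~\ref{D:games} is a M\"uller game on the same arena. To apply Theorem~\ref{T:main}, we only have to list the sets $X\subseteq V$ that satisfy the condition of Player~0.

\begin{theorem}\label{T:coloured}
Explicitly given McNaughton and coloured M\"uller games can be decided with $O(2^n n)$ word operations.
\end{theorem}

\begin{proof}
Since $|W|,|C|\le n$, we can store $\Omega$ as a Boolean table using $O(2^n n)$ operations. For each $X$, computing $X\cap W$ or $c(X)$ and looking it up takes $O(n)$ operations.
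\end{proof}

For conditions given by pairs, we use the standard method of accumulating a table over supersets. Translations of these conditions through KL games appear in \cite{lkx23,lkx25}.

\begin{theorem}\label{T:rabin}
Rabin, Streett and KL games with $k$ pairs can be decided with $O((2^n+k)n)$ word operations.
\end{theorem}

\begin{proof}
For a Rabin game put
\[
T(X)=\bigcup\{A_i\mid X\subseteq V\setminus B_i\},\qquad
T_0(X)=\bigcup\{A_i\mid X=V\setminus B_i\}.
\]
A set $X$ satisfies the Rabin condition exactly when $X\cap T(X)\ne\emptyset$. One pass through the pairs builds $T_0$ with $O(2^n+kn)$ operations. Now $X\subseteq Z$ holds if and only if $X=Z$ or $X\cup\{v\}\subseteq Z$ for some $v\notin X$. Therefore
\[
T(X)=T_0(X)\cup\bigcup_{v\in V\setminus X}T(X\cup\{v\}),
\]
and we can fill $T$ in decreasing order of $X$ with $O(2^n n)$ operations. For a Streett game we negate the test. A KL pair $(u,S)$ is equivalent to the Rabin pair $(\{u\},V\setminus S)$.
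\end{proof}

These two theorems imply the corresponding bounds of \cite{lkx23}, even in the tree implementation. For the bound $O(3^n n^2)$ on KL games, note that there are at most $2^n n$ distinct pairs.

\section{Conclusion}

McNaughton's induction needs just two things from the set that it deletes: the player who aims at $u$ can reach $u$ from inside the set, and cannot move into the set from outside. Taking a whole attractor also prevents dead ends, but the recurrence handles those by itself. In a bipartite arena, the position $u$ and its predecessors owned by that player are enough. Our algorithm stores $\Theta(2^n)$ words, even if the winning condition has a short description. We do not know whether a similar running time is possible in polynomial space when membership in $\Omega$ is given by an oracle.

\begin{thebibliography}{99}

\bibitem{dv}
A. Di Stasio and M. Y. Vardi. Rabin games revisited. arXiv:2610.15495, 2026.

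\bibitem{gtw}
E. Gr\"adel, W. Thomas and T. Wilke, editors. \emph{Automata, Logics, and Infinite Games}. LNCS 2500, Springer, 2002.

\bibitem{haddad}
S. Haddad. Memoryless determinacy of finite parity games: another simple proof. \emph{Information Processing Letters} 132, 2018.

\bibitem{horn}
F. Horn. Explicit Muller games are PTIME. In \emph{FSTTCS 2008}.

\bibitem{leroux}
S. Le Roux. Memoryless determinacy of infinite parity games: another simple proof. \emph{Information Processing Letters} 143, 2019.

\bibitem{lktx}
Z. Liang, B. Khoussainov, T. Takisaka and M. Xiao. Connectivity in the presence of an opponent. In \emph{ESA 2023}, LIPIcs 274, 79:1--79:14.

\bibitem{lkx23}
Z. Liang, B. Khoussainov and M. Xiao. Two new algorithms for solving M\"uller games and their applications. arXiv:2311.04655, 2023.

\bibitem{lkx25}
Z. Liang, B. Khoussainov and M. Xiao. Deciding regular games: a playground for exponential time algorithms. In \emph{MFCS 2025}, LIPIcs 345, article 66. Numbering and bounds are quoted from arXiv:2405.07188.

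\bibitem{mcn}
R. McNaughton. Infinite games played on finite graphs. \emph{Annals of Pure and Applied Logic} 65(2):149--184, 1993.

\bibitem{warshall}
S. Warshall. A theorem on Boolean matrices. \emph{Journal of the ACM} 9(1):11--12, 1962.

\bibitem{zie}
W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. \emph{Theoretical Computer Science} 200(1--2):135--183, 1998.

\end{thebibliography}

\end{document}
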